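# Existence and Non-Uniqueness of Solution for the Dynamic Complementarity Problem in Beam Contact

Claude

*Autonomous unpublished manuscript*

**Abstract**: The static contact problem for a beam with stabilizers between two rigid walls has exactly one solution. We show that once inertia is included, uniqueness fails under elementary loadings. Suppose a simply supported Euler–Bernoulli beam is at rest, one stabilizer just touches a wall, and a constant point force is switched on. For almost every position of the force and the stabilizer, there is a continuum of motions satisfying the energy inequality. A cantilever between two stops can have a continuum of motions with no load at all. For an infinite beam pressed against a stop, every solution conserves energy, and we find a sharp threshold: a singularity of order $\alpha$ in the initial velocity leaves the motion locally unique if $\alpha>1/2$, and produces a continuum of motions if $-1/2<\alpha<1/2$.

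## 1. INTRODUCTION

The dynamic form of the linear complementarity problem (LCP) replaces the matrix by a convolution. Given a kernel $G$ and a function $q$, one looks for a measure $F$ on $[0,\infty)$ such that

$$F\ge 0, \tag{1.1}$$

$$w(t)=q(t)+\int_0^t G(t-s)\,F(ds)\ge 0, \tag{1.2}$$

$$\int w\,dF=0. \tag{1.3}$$

In contact mechanics, $F$ is the contact force, $w$ is the gap, and $q$ is the gap that would result if the wall exerted no force.

**Remark 1.** The letters $c,C$ denote positive constants, and $A\asymp B$ means $cB\le A\le CB$. Asymptotic notation in $t$ refers to $t\downarrow0$. We write $w^-=\max(-w,0)$, $\|\beta\|$ for the distance from $\beta$ to the integer lattice, and

$$\mathcal Kz(t)=\int_0^t\sqrt{t-s}\;z(ds).$$

Xu et al. [1] proved that the static LCP for a drill string with any number of stabilizers has a unique solution. We ask whether the same contact law determines the motion of the beam.

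Dynamic contact problems can have several solutions, but the known counterexamples [4, 5, 7] use loads constructed for that purpose. For rigid bodies with an impact law, analytic data restore uniqueness [6]. One might therefore expect uniqueness for every load of practical interest.

For the elastic beam this expectation is false. We prove three main results.

- A step force, or a ramp of any order, produces a continuum of motions of a simply supported beam that initially touches a wall without pressure (Theorem 7).
- The unloaded cantilever between two stops has a continuum of motions for suitable initial displacements (Theorem 8).
- On an infinite beam, non-uniqueness persists under positive contact force and exact conservation of energy. It holds for every sufficiently rough singularity of the initial velocity at a point away from the stop, however small its amplitude (Theorem 9).

Section 2 states the problem and reviews earlier work. Section 3 contains the proofs, and Section 4 concludes.

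## 2. PROBLEM STATEMENT IN BEAM CONTACT

Let the beam occupy an interval $\Omega$ and carry stabilizers at distinct points $x_1,\dots,x_n$, with nominal gaps $y_i^*>0$. In scaled variables, the deflection $u$ satisfies

$$u_{tt}+u_{xxxx}=f+\sum_{i=1}^n(F_{li}-F_{ui})\,\delta_{x_i},\qquad u(0)=u_0,\quad u_t(0)=u_1. \tag{2.1}$$

The lower and upper gaps are $\gamma_{li}=y_i^*+u(x_i,t)$ and $\gamma_{ui}=y_i^*-u(x_i,t)$. They obey

$$0\le\gamma_{li}\perp F_{li}\ge0,\qquad 0\le\gamma_{ui}\perp F_{ui}\ge0. \tag{2.2}$$

We refer to (2.1)–(2.2) as problem (2), and consider three configurations, each with its space $V$ of deflections.

- **Simply supported beam:** $\Omega=(0,1)$ and $V=H^2\cap H^1_0$.
- **Cantilever:** $\Omega=(0,\frac12)$, $V=\{v\in H^2:v(0)=v'(0)=0\}$, $n=1$ and $x_1=\frac12$.
- **Infinite beam:** $\Omega=\mathbb R$, $V=H^2$, $n=1$, $x_1=0$ and $f=0$.

Throughout, $u_0\in V$ has nonnegative gaps, $u_1\in L^2$, and $f\in C^1([0,\infty);V')$. For a finite beam, deleting $u_{tt}$ gives an LCP of the form studied in [1].

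Existence for beams between stops was established by Kuttler and Shillor [2] and by Dumont and Paoli [3]. To our knowledge, uniqueness for the finite elastic beam with rigid point stops has not been decided. Bressan [4] and Schatzman [5] constructed smooth loads under which a particle at a wall has more than one motion. The closest earlier result is due to Stewart [7], who constructed non-unique instances of (1.1)–(1.3) for kernels behaving like $t^a$ with $0<a<1$. The beam kernel behaves like $\sqrt t$. In our setting, however, $q$ is dictated by the load and cannot be designed.

The mechanism is dispersion. Short bending waves travel arbitrarily fast, so a disturbance at distance $\xi$ reaches the stabilizer at once, as a small oscillation with phase $\xi^2/4t$. The stabilizer then bounces like a ball on a vibrating table, with infinitely many vibrations in every interval $(0,t)$. Such a ball has chaotic orbits [9], and grazing impacts strongly amplify perturbations [10]. We use this amplification in a topological shooting argument to prescribe which of infinitely many possible impacts take place.

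## 3. PROOF OF EXISTENCE AND NON-UNIQUENESS

### *3.1 Supporting definitions and theorems.*

*Definition 1.* A *solution* of (2) consists of $u\in L^\infty_{\rm loc}([0,\infty);V)$, with $u_t\in L^\infty_{\rm loc}([0,\infty);L^2)$, and nonnegative Radon measures $F_{li},F_{ui}$. Equation (2.1) holds weakly, and each measure is supported where its gap vanishes. Put

$$E(t)=\tfrac12\int_\Omega(u_t^2+u_{xx}^2)\,dx-\langle f,u\rangle .$$

A solution is *admissible* if $E(t)\le E(0)-\int_0^t\langle f_t,u\rangle\,ds$ for almost every $t$. The problem *branches* if it has a continuum of admissible solutions, no two of which agree on any interval $(0,T)$.

*Remark 2.* The inequality $|v(x)|\le C\|v\|_{L^2}^{3/4}\|v\|_{H^2}^{1/4}$, applied to $u(t)-u(s)$, shows that all gaps are locally Hölder continuous with exponent $3/4$. The constant depends only on the bounds in Definition 1.

*Theorem 1* (Kleinbock and Margulis [11], with the transference theorems in [12, Chapter V]). Let an analytic map from a connected open set into $\mathbb R^d$ have image contained in no affine hyperplane. At almost every point, its value $\beta$ has the following properties for every $\varepsilon>0$ and $0<\rho<1$, with constants depending on $\beta$ and $\varepsilon$.

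1. For every $\zeta\in\mathbb R^d$, any run of at least $C\rho^{-d-\varepsilon}$ consecutive integers contains an $N$ with $\|N\beta-\zeta\|\le\rho$.
2. If $N\ne0$ is an integer and $\|N\beta\|\le\rho$, then $|N|\ge c\rho^{-d+\varepsilon}$.

We also need the response of the infinite beam to a unit impulse:

$$\Gamma(x,t)=\frac1{2\pi}\int_{\mathbb R}e^{i\xi x}\frac{\sin\xi^2t}{\xi^2}\,d\xi=\int_0^t\frac{\cos(x^2/4s-\pi/4)}{\sqrt{4\pi s}}\,ds. \tag{3.1}$$

Repeated integration by parts shows that, for $p>-1$, the $l$-fold integral of $s^pe^{i\nu/s}$ from $0$ to $t$ equals

$$(i/\nu)^l\,t^{p+2l}e^{i\nu/t}+O(\nu^{-l-1}t^{p+2l+1}), \tag{3.2}$$

uniformly for $\nu\ge c$. Thus $\Gamma(x,t)=O(t^{3/2}x^{-2})$ for $|x|\ge c$, while $\Gamma(0,t)=\sqrt{t/2\pi}$. By Poisson summation, the response of the simply supported beam at $x_1$ to an impulse at $x_0$ is

$$\sum_{k\ge1}2\sin(k\pi x_0)\sin(k\pi x_1)\frac{\sin k^2\pi^2t}{k^2\pi^2}
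=\sum_{k\in\mathbb Z}\big[\Gamma(x_1-x_0+2k,t)-\Gamma(x_1+x_0+2k,t)\big]. \tag{3.3}$$

As long as all gaps other than $w=\gamma_{l1}$ stay positive, problem (2) reduces to (1.1)–(1.3) with $F=F_{l1}$. The kernel $G$ is the response at $x_1$ to an impulse at $x_1$, and

$$G(t)=c_*\sqrt t\,(1+O(t)),\qquad c_*>0. \tag{3.4}$$

For the infinite beam there is no error term. For the simply supported beam, (3.4) follows from (3.3). For the cantilever it is verified in the proof of Theorem 8.

### *3.2 Existence of solution.*

We use the usual penalty method, compare [2, 3], but allow a short initial disturbance. Given $T_*\in[0,1]$ and $\eta>0$, an *approximate motion* solves (2.1) with the following contact forces.

- On $[0,T_*]$, they are prescribed nonnegative functions, bounded by a fixed constant, which leave all gaps nonnegative at $T_*$.
- After $T_*$, they are $F_{li}=\gamma_{li}^-/\eta$ and $F_{ui}=\gamma_{ui}^-/\eta$.

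The gaps satisfy a Volterra system with continuous kernel and Lipschitz nonlinearity. Hence an approximate motion exists, is unique, and depends continuously on the prescribed forces.

*Theorem 2.* On each bounded time interval, the gaps of all approximate motions are equicontinuous, and they are at least $-C\sqrt\eta$ after $T_*$. Every sequence with $T_*\to0$ and $\eta\to0$ has a subsequence converging to an admissible solution, with locally uniform convergence of the gaps. In particular, an admissible solution exists.

*Proof:*

A point force $F\in L^2(0,1)$ generates a motion of energy at most $C\|F\|_{L^2}^2$. On a finite beam this is the Bessel inequality for the separated natural frequencies. On the infinite beam it is the bound $\int|\hat F(\xi^2)|^2d\xi\le C\|F\|_{L^2}^2$. Therefore $E(T_*)$ is bounded, and it tends to $E(0)$ as $T_*\to0$.

For $t\ge T_*$,

$$E(t)+\frac1{2\eta}\sum_i\big[(\gamma_{li}^-)^2+(\gamma_{ui}^-)^2\big]\le E(T_*)-\int_{T_*}^t\langle f_t,u\rangle\,ds .$$

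Indeed, the corresponding energy balance is exact after a frequency cutoff. The cutoff kernels and free gaps converge locally uniformly, so the Volterra solutions converge, and lower semicontinuity gives the inequality. Gronwall's lemma and Remark 2 now give the first assertion.

By equicontinuity, on a sufficiently short time interval after $T_*$ each stabilizer meets at most one wall. Testing (2.1) with a cutoff around that stabilizer bounds the mass of its force. We may therefore take weak limits of the motions and forces, and locally uniform limits of the gaps. The limiting gaps are nonnegative. Near a positive time at which a limiting gap is positive, the approximate forces eventually vanish. An atom at $t=0$ would have infinite energy. This gives (2.2), and the energy inequality passes to the limit. □

The next theorem shows that the infinite beam leaves no coefficient of restitution to choose. The difference quotient argument is Stewart's differentiation lemma [8], and the trace estimate is the local smoothing effect [13].

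*Theorem 3.* Every solution for the infinite beam conserves energy.

*Proof:*

Put $F=F_{l1}-F_{u1}$, $F^t=F1_{[0,t]}$ and $\psi=\hat u_t+i\xi^2\hat u$. Then

$$\psi(\xi,t)=e^{i\xi^2t}\big[\psi(\xi,0)+\widehat{F^t}(\xi^2)\big],\qquad E=\frac1{4\pi}\int|\psi|^2d\xi .$$

Finite energy gives $\int_0^\infty|\widehat{F^T}(\omega)|^2\omega^{-1/2}d\omega<\infty$. Hence $F^T\in H^{-1/4}(\mathbb R)$, and $F$ has no atoms. Multiplication by $1_{[0,t]}$ is bounded on $H^{-1/4}$ and strongly continuous in $t$. It follows that $E$ is continuous on $[0,\infty)$.

Let $v(t)=u(0,t)$. The substitution $\omega=\xi^2$ shows that the free part of $v'$ belongs to $H^{1/4}_{\rm loc}$. The forced part is a multiple of $t_+^{-1/2}*F$, and belongs to the same space. Mollifying (2.1) in time and passing to the limit therefore gives

$$-\int\chi'E\,dt=\langle F,\chi v'\rangle\qquad\text{for }0\le\chi\in C_c^\infty(0,\infty).$$

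By (2.2), $\int\chi(t)[v(t+h)-v(t)]\,F(dt)\ge0$ for small $h$ of either sign. The difference quotients converge to $v'$ in $H^{1/4}_{\rm loc}$, so $\langle F,\chi v'\rangle=0$. Thus $E$ is constant. □

### *3.3 Non-uniqueness of solution.*

Theorem 4 controls the flight between two impacts, despite the long memory of the kernel. Theorem 5 turns this control into a criterion for branching, and Theorem 6 verifies the criterion for dispersive oscillations. Theorem 7 applies it to the simply supported beam.

For $x>0$, define the probability density

$$\pi_x(\sigma)=\frac{\sqrt{x/\sigma}}{\pi(x+\sigma)},\qquad \sigma>0.$$

*Theorem 4.* Let $z$ be a nonnegative measure and $\varphi\ge0$ a continuous function. Put $Y=\mathcal K(z-\varphi)$, extended by zero to negative times, and let $T\ge0$.

1. Suppose $Y\ge-D$ on $[0,T]$, where $D\ge0$. If $z=0$ and $\varphi\ge\varphi_0$ on $(T,T+X)$, then
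$$x\longmapsto\frac{Y(T+x)+D}{\sqrt x}+\frac23\varphi_0x$$
is nonincreasing on $(0,X]$.
2. If $z$ is a bounded function, then
$$Y'(T+x)\ge\int_0^\infty Y'(T-\sigma)\pi_x(\sigma)\,d\sigma-\sqrt x\max_{[T,T+x]}\varphi .$$

*Proof:*

For $A>0$, the substitution $\sigma=A\sin^2\theta$ gives the first identity below, and integration in $A$ gives the second:

$$\frac1{\sqrt{A+x}}=\int_0^A\frac{\pi_x(\sigma)}{\sqrt{A-\sigma}}\,d\sigma,\qquad
\sqrt{A+x}=\sqrt x+\int_0^A\sqrt{A-\sigma}\,\pi_x(\sigma)\,d\sigma .$$

Set $A=T-s$ and integrate the second identity against $z-\varphi$ over $[0,T]$. Under the assumptions of part 1, this yields

$$\frac{Y(T+x)+D}{\sqrt x}=\int_{[0,T]}(z-\varphi)+\frac1\pi\int_0^\infty\frac{Y(T-\sigma)+D}{\sqrt\sigma\,(x+\sigma)}\,d\sigma-\int_0^x\sqrt{1-s/x}\;\varphi(T+s)\,ds .$$

The middle term is nonincreasing in $x$. The last integral, minus $\frac23\varphi_0x$, is nondecreasing. This proves part 1.

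The first identity similarly gives

$$Y'(T+x)=\int_0^\infty Y'(T-\sigma)\pi_x(\sigma)\,d\sigma+\frac12\int_0^x\frac{(z-\varphi)(T+s)}{\sqrt{x-s}}\,ds ,$$

and part 2 follows from $z\ge0$. □

In the next theorem, $\varphi$ acts as a force pushing the stabilizer toward the wall, and $B$ has narrow troughs at the times $t_j$. The functions $\Delta,\tau,g,\delta$ describe the spacing of these troughs, their width, their isolation, and a tolerance in height.

*Theorem 5.* Suppose all gaps other than $w=\gamma_{l1}$ are initially positive and (3.4) holds. Suppose that near $t=0$,

$$q=-\mathcal K\varphi+B,$$

where $\varphi$ is continuous and $\varphi\asymp p(t)=t^b$ for some $b\ge0$. Let $\Delta,\tau,g,\delta$ be positive multiples of positive powers of $t$, and let $t_j\downarrow0$. Assume the following for small $t$ and large $j$.

- **(H1)** $2\tau\le g\le\Delta/4$, $\;\Delta=o(t)$, $\;p\Delta\sqrt\tau=o(\delta)$, and $\delta=o(pg\sqrt\Delta)$.
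- **(H2)** $\Delta(t_j)\le t_j-t_{j+1}\le2\Delta(t_j)$.
- **(H3)** $B(t)\ge-\delta(t)$, $\;B(t_j)\le\delta(t_j)$, and $B(t)\ge10\delta(t_j)$ whenever $\tau(t_j)\le|t-t_j|\le g(t_j)$.
- **(H4)** Either $G=c_*\sqrt t$, or $pt^{5/2}=o(\delta)$.

Then the following holds for every sufficiently large $J$. Let $S\subset\{J,J+1,\dots\}$ contain $J$ and at least one of any two consecutive integers in this range. There is an admissible solution such that, for every $j>J$,

$$w\text{ vanishes somewhere in }[t_j-\tau(t_j),\,t_j+\tau(t_j)]\iff j\in S. \tag{3.5}$$

In particular, the problem branches.

*Proof:*

Fix a large $N\in S$. List the times $t_j$ with $j\in S$ and $j\le N$ in increasing order:

$$t_N=\sigma_0<\sigma_1<\dots<\sigma_M=t_J.$$

Put $\sigma_i^\pm=\sigma_i\pm\tau(\sigma_i)$, $W_i=[\sigma_i^-,\sigma_i^+]$ and $\delta_i=\delta(\sigma_i)$.

Since $\Delta=o(t)$, each of $p,\Delta,\tau,g,\delta$ changes by a factor $1+o(1)$ over a time $O(\Delta)$. We omit their arguments where this makes no difference. All constants below are independent of $N$, $S$, $i$ and the parameters $\lambda,\eta$, and all $o(\cdot)$ estimates are uniform as $J\to\infty$. By (H1),

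$$\delta=o(p\Delta^{3/2}),\qquad \tau=o(\Delta),\qquad p\sqrt\Delta\,\tau=o(\delta). \tag{3.6}$$

**Step 1: a family of approximate motions.** Write $z=c_*F_{l1}$ and $Y=\mathcal K(z-\varphi)$. Take $T_*=\sigma_0^+$ and prescribe

$$z=\big(1+\lambda1_{[t_{N+1},T_*]}\big)\varphi\quad\text{on }[0,T_*],\qquad 0\le\lambda\le\lambda_* ,$$

with all other contact forces zero. The constant $\lambda_*$ is fixed in Step 2. Thus $Y\ge0$ up to $T_*$, and $Y=0$ up to $t_{N+1}$.

Because $z\ge0$, (3.4) gives $G*F_{l1}=(1+O(t))\mathcal Kz$. Since $\mathcal K\varphi=O(pt^{3/2})$, (H4) implies

$$w=(1+o(1))Y+B+o(\delta), \tag{3.7}$$

as long as no other contact force acts. In particular, $w(T_*)>0$ by (H3).

Use the penalty law after $T_*$. By equicontinuity, the other gaps stay positive on $[0,2t_J]$ when $J$ is large, so (3.7) holds there. By Theorem 2 we can choose $\eta\le1/N$ so that $w\ge-\delta_0/2$ on $[T_*,2t_J]$ for every $\lambda$.

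**Step 2: the induction statement.** Define

$$Y_i=\mathcal K\big(z1_{[0,\sigma_i^+]}-\varphi\big),\qquad h_{i+1}(\lambda)=Y_i(\sigma_{i+1}).$$

The function $Y_i$ continues $Y$ without any force after $W_i$. We have $Y\ge Y_i$, and $h_{i+1}$ is continuous in $\lambda$.

We construct nested compact intervals $\Lambda_0\supset\dots\supset\Lambda_{M-1}$ with these properties:

- **(a)** For $\lambda\in\Lambda_i$ and $l\le i$, we have $Y\ge-4\delta_l$ on $[0,\sigma_l^+]$.
- **(b)** For $\lambda\in\Lambda_i$ and $1\le l\le i$, we have $w<0$ somewhere in $W_l$.
- **(c)** $h_{i+1}(\Lambda_i)=[-3\delta_{i+1},3\delta_{i+1}]$.

Directly from Step 1, $h_1(0)\le-cp\Delta^{3/2}$ and $h_1(\lambda_*)\ge(c\lambda_*-C)p\Delta^{3/2}$. For a large constant $\lambda_*$, (3.6) and continuity give an interval $\Lambda_0$ satisfying (c). Properties (a) and (b) are immediate for $i=0$.

Now assume $\Lambda_i$ has been constructed and $\lambda\in\Lambda_i$. Write $\delta=\delta_{i+1}$, $h=h_{i+1}$ and $X=\sigma_{i+1}-\sigma_i^+\asymp\Delta$.

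**Step 3: there is no contact between the windows.** Theorem 4(1), applied to $Y_i$ with $D=4\delta$, gives

$$Y_i(\sigma_i^++x)\ge-4\delta+(h+4\delta)\sqrt{x/X}+cp\sqrt x\,(X-x),\qquad 0\le x\le X. \tag{3.8}$$

Consider a time in $[\sigma_i^+,\sigma_{i+1}^-]$. If it lies within $g$ of $\sigma_i$ or $\sigma_{i+1}$, then $Y_i\ge-4\delta$ and $B\ge9\delta$. Otherwise $\sqrt x\,(X-x)\ge cg\sqrt\Delta$, so $Y_i/\delta$ is large by (H1), while $B\ge-2\delta$.

In both cases (3.7) shows that $w>0$ as long as $Y=Y_i$. The penalty force therefore remains zero throughout $[\sigma_i^+,\sigma_{i+1}^-]$. If this interval contains a time $t_j$ with $j\notin S$, then (3.8) gives more:

$$w\ge cp\Delta^{3/2}\quad\text{on }[t_j-\tau(t_j),\,t_j+\tau(t_j)]. \tag{3.9}$$

If $i=M-1$, the induction is finished. Assume from now on that $i<M-1$.

**Step 4: the speed of descent is bounded.** We claim that

$$Y_i'\ge-Cp(\sigma_i)\sqrt{\Delta(\sigma_i)}\quad\text{on }[0,\sigma_{i+2}]. \tag{3.10}$$

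The function $Y_i'$ is continuous. Suppose its minimum on this interval is $-U<0$, attained at $t$. In this step, evaluate $p$ and $\Delta$ at $t$. Put $T=\min(t-\Delta,\sigma_i^+)$, so that $x=t-T\asymp\Delta$. By (a), $Y_i(T)\ge-p\Delta^{3/2}$.

By (b), (H3) and (3.7), each of $W_1,\dots,W_i$ contains a point where $Y$ is at most twice the local value of $\delta$. Also $Y=0$ up to $t_{N+1}$. Hence there is an $\ell\in[\Delta,C\Delta]$ with $Y_i(T-\ell)\le p\Delta^{3/2}$.

We have $Y_i'+U\ge0$ up to time $t$, and $\pi_x\ge c/\Delta$ on $(0,\ell]$. Theorem 4(2) gives

$$0=Y_i'(t)+U\ge\frac c\Delta\big[Y_i(T)-Y_i(T-\ell)+U\ell\big]-Cp\sqrt\Delta .$$

Thus $U\le Cp(t)\sqrt{\Delta(t)}$. Since $p\sqrt\Delta$ is increasing, (3.10) follows.

By (3.6) and (3.10),

$$Y_i\ge h-o(\delta)\quad\text{on }[\sigma_{i+1},\sigma_{i+1}^+]. \tag{3.11}$$

Together with (3.8) and $Y\ge Y_i$, this proves (a) for $l=i+1$.

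**Step 5: a missed impact makes the next arrival too low.** Suppose $w\ge0$ throughout $W_{i+1}$. Then $Y_{i+1}=Y_i$. Compare $x=X$ with $x=\sigma_{i+2}-\sigma_i^+$ in Theorem 4(1). This gives

$$h_{i+2}\le C\delta-cp\Delta^{3/2}<-3\delta_{i+2}. \tag{3.12}$$

This case occurs when $h=3\delta$. Indeed, (3.8) and (3.11) then give $Y_i\ge2\delta$ on $W_{i+1}$, so $w>0$ there by (3.7).

**Step 6: a strong impact makes the next arrival too high.** Suppose $h=-3\delta$. At $\sigma_{i+1}$ we have $w\ge-\delta/2$ and $B\le\delta$, so $Y\ge-2\delta$ by (3.7). Let $I=\int_{W_{i+1}}z\,dt$. By Step 3,

$$\delta\le Y(\sigma_{i+1})-Y_i(\sigma_{i+1})\le\sqrt\tau\,I .$$

Using (3.10) and then (H1), we obtain

$$h_{i+2}\ge Y_i(\sigma_{i+2})+c\sqrt\Delta\,I\ge-Cp\Delta^{3/2}+c\delta\sqrt{\Delta/\tau}>3\delta_{i+2}.$$

By (c), both values $h=\pm3\delta$ occur in $\Lambda_i$. Hence some compact subinterval $\Lambda_{i+1}$ is mapped by $h_{i+2}$ onto $[-3\delta_{i+2},3\delta_{i+2}]$. On this subinterval, (3.12) forces $w<0$ somewhere in $W_{i+1}$. This completes the induction.

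**Step 7: passage to the limit.** For each $N$, choose $\lambda\in\Lambda_{M-1}$, and let $N\to\infty$ through $S$. Theorem 2 gives an admissible solution. Property (b) and uniform convergence give contact in every selected window with $j>J$. Estimate (3.9) excludes contact in every other window. This proves (3.5).

There is a continuum of permitted sets $S$ with pairwise infinite symmetric differences. The corresponding solutions differ in every interval $(0,T)$. □

*Definition 2.* A continuous function $Q\ge0$ on $\mathbb R$ has *type $d$* if, for every $\varepsilon>0$, there are constants such that the following hold for all small $\rho$.

1. Every interval of length $C\rho^{-d-\varepsilon}$ contains a point where $Q\le\rho^2$.
2. If $Q(\theta)\le\rho^2$ and $Q(\theta')\le\rho^2$, then $|\theta-\theta'|\le C\rho$ or $|\theta-\theta'|\ge c\rho^{-d+\varepsilon}$.

*Theorem 6.* Suppose all gaps other than $\gamma_{l1}$ are initially positive, (3.4) holds, and

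$$q(t)=-\mathcal K\varphi(t)+t^aQ(1/t)+O(t^{a+1}). \tag{3.13}$$

Here $Q$ has type $d\ge0$, and $\varphi\asymp t^b$ is continuous with $b\ge0$. Put $\mu=b+3-a$. The problem branches in each of the following cases:

1. $\mu=3/2$ and $d\ge1$;
2. $0<\mu<1$ and $G=c_*\sqrt t$.

*Proof:*

Choose $\varepsilon\in(0,1/4)$ so small that $\kappa=2+\frac32d-\varepsilon$ exceeds both $2\mu$ and $\mu(d+\varepsilon)$. Set $\rho=t^{\mu/\kappa}$ and

$$\Delta=C_0t^2\rho^{-d-\varepsilon},\qquad \delta=C_1t^a\rho^2,\qquad \tau=C_2t^2\rho,\qquad g=c_3t^2\rho^{-d+\varepsilon}.$$

The choice of $\kappa$ gives $t^{a+1}=o(\delta)$ and $\Delta=o(t)$. Also $\tau=o(g)$ and $g=o(\Delta)$. Since $t^a=pt^3\rho^{-\kappa}$,

$$\frac{p\Delta\sqrt\tau}{\delta}\asymp\rho^{(d+1)/2-2\varepsilon}\to0,\qquad \frac{\delta}{pg\sqrt\Delta}\asymp\rho^{\varepsilon/2}\to0 .$$

This proves (H1). In case 1 we have $pt^{5/2}=t^{a+1}$, so (H4) holds in both cases.

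For large $C_0$, Definition 2(1) lets us choose $t_{j+1}\in[t_j-2\Delta(t_j),\,t_j-\Delta(t_j)]$ with $Q(1/t_{j+1})\le\rho(t_j)^2$. This gives (H2). For large $C_1$, the function $B=t^aQ(1/t)+O(t^{a+1})$ satisfies the first two conditions in (H3).

Finally, suppose $|t-t_j|\le g(t_j)$ and $B(t)<10\delta(t_j)$. Then $Q(1/t)$ and $Q(1/t_j)$ are both at most $C\rho(t_j)^2$. A small $c_3$ excludes the second alternative in Definition 2(2). For large $C_2$, the first alternative gives $|t-t_j|<\tau(t_j)$. Thus (H3) holds, and Theorem 5 applies. □

*Theorem 7.* For almost every $(x_0,x_1)\in(0,1)^2$, the following holds for the simply supported beam with any number of stabilizers. Let $u_0$ be the equilibrium under a static load $f_0$ with no contact forces. Suppose $\gamma_{l1}=0$, all other gaps are positive, and $u_1=0$. Then problem (2) with

$$f=f_0+Pt^m\delta_{x_0}$$

branches for every $P\ne0$ and every integer $m\ge0$.

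*Proof:*

The function $q$ is $Pm!$ times the $(m+1)$-fold time integral of (3.3). Put $\xi_\pm=x_1\pm x_0$ and $a=2m+7/2$, and assume $x_0\ne x_1$. By (3.1) and (3.2),

$$q(t)=-t^a\sum_{\pm}\sum_{k\in\mathbb Z}A_{\pm,k}\cos\Phi_{\pm,k}(1/t)+O(t^{a+1}),$$

where

$$A_{\pm,k}=c|P|\,|\xi_\pm+2k|^{-2m-4},\qquad \Phi_{\pm,k}(\theta)=\big(\tfrac14\xi_\pm^2+k\xi_\pm+k^2\big)\theta-\vartheta_\pm .$$

The constants $\vartheta_\pm$ absorb the signs and do not depend on $k$. Define

$$Q=\sum_{\pm,k}A_{\pm,k}(1-\cos\Phi_{\pm,k}).$$

Since $t^a$ is a positive multiple of $\mathcal K(t^{a-3/2})$, formula (3.13) holds with $b=a-3/2$. Hence $\mu=3/2$.

It remains to show that $Q$ has type 4. For almost every $(x_0,x_1)$, Theorem 1 applies to

$$\beta=\big(\xi_+,\ \tfrac14\xi_+^2,\ \xi_-,\ \tfrac14\xi_-^2\big).$$

Every interval of length $C\rho^{-4-\varepsilon}$ contains a point $\theta=2\pi N$ with $\|N\xi_\pm\|\le\rho$ and $\|N\xi_\pm^2/4-\vartheta_\pm/2\pi\|\le\rho$. At such a point $k^2\theta\in2\pi\mathbb Z$, so

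$$Q(\theta)\le C\rho^2\sum_{\pm,k}A_{\pm,k}(1+k^2)\le C\rho^2 .$$

After rescaling $\rho$, this is Definition 2(1).

Next suppose $Q(\theta),Q(\theta')\le\rho^2$, and put $\theta_*=\theta-\theta'$. The phases with $k=0,1,-1$ lie within $C\rho$ of $2\pi\mathbb Z$ at both points. Taking sums and differences shows that $2\theta_*$, $2\xi_\pm\theta_*$ and $\xi_\pm^2\theta_*/2$ also lie within $C\rho$ of $2\pi\mathbb Z$. Thus $\theta_*=\pi N+O(\rho)$ for an integer $N$ with $\|N\beta\|\le C\rho$. By Theorem 1, either $N=0$ or $|N|\ge c\rho^{-4+\varepsilon}$. This is Definition 2(2), and Theorem 6 applies. □

### *3.4 Generalization.*

We first transfer the result to the cantilever of [2, 3]. We then allow a positive initial contact force.

*Theorem 8.* For the cantilever with $f=0$, $u_1=0$ and any clearance $y_1^*>0$, there is an initial displacement $u_0\in V$ for which problem (2) branches.

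*Proof:*

Start with the simply supported beam, with $x_1=1/2$, $P=1$ and $m=0$. Put $\bar\omega_k=(2k-1)^2\pi^2$. By (3.3), its kernel and free gap are

$$\bar G=2\sum_{k\ge1}\frac{\sin\bar\omega_kt}{\bar\omega_k},\qquad \bar q=\sum_{k\ge1}c_k(1-\cos\bar\omega_kt),\qquad c_k=O(k^{-4}),$$

with real coefficients $c_k$. With $\xi=1/2-x_0$, the images in (3.3) lie at distances $|\xi+k|$ and have signs $(-1)^k$. Hence $\bar q$ satisfies (3.13) with $a=7/2$, $b=2$ and

$$Q(\theta)=c\sum_{k\in\mathbb Z}|\xi+k|^{-4}\Big[1-\cos\big(\tfrac14(\xi+k)^2\theta-\vartheta-k\pi\big)\Big].$$

Choose $\xi$ so that Theorem 1 applies to $\beta=(2\xi,\xi^2)$. Then $Q$ has type 2, by the argument used in Theorem 7. For the first property, take $\theta=8\pi N$ with $N\beta$ close to $(1/2,\vartheta/2\pi)$ modulo integers. For the second, the terms $k=0,1,-1$ give $\theta-\theta'=4\pi N+O(\rho)$ with $\|N\beta\|\le C\rho$.

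The cantilever frequencies are the positive roots of $\cos(\sqrt\omega/2)\cosh(\sqrt\omega/2)=-1$, so $\omega_k=\bar\omega_k+O(e^{-ck})$. Its normalized modes satisfy $\phi_k(1/2)^2=8$. Therefore

$$G=8\sum_{k\ge1}\frac{\sin\omega_kt}{\omega_k}=4\bar G+O(t^3),$$

which proves (3.4). Now set

$$u_0=\sum_{k\ge1}(e_k-c_k)\frac{\phi_k}{\phi_k(1/2)},\qquad e_k=0\text{ for }k>3 .$$

This belongs to $V$ because $\sum\omega_k^2c_k^2<\infty$. Its free gap is $q=y_1^*+\sum(e_k-c_k)\cos\omega_kt$.

The function $q-\bar q$ is smooth and even, since $\omega_k-\bar\omega_k$ decays exponentially. A Vandermonde system determines $e_1,e_2,e_3$ so that its Taylor coefficients of orders $0,2,4$ vanish. Then $q=\bar q+O(t^6)$, the initial gaps are $0$ and $2y_1^*$, and Theorem 6 applies. □

For the infinite beam, let $u_0$ have compact support and satisfy

$$u_0(0)=-y_1^*,\qquad u_0''''-\bar F\delta_0\in C_c^\infty(\mathbb R),\qquad \bar F>0. \tag{3.14}$$

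The beam thus presses on the lower wall with force $\bar F$. Let

$$u_1(x)=a_0(x)+\sum_{l=1}^ra_l(x)(x-\xi_l)_+^\alpha,\qquad u_1(0)=0. \tag{3.15}$$

Here $r\ge1$, all $a_l$ belong to $C_c^\infty(\mathbb R)$, the points $\xi_l$ are distinct and nonzero, and $a_l(\xi_l)\ne0$. The energy is finite exactly when $\alpha>-1/2$. The case $\alpha=0$, $r=2$ includes a hammer blow that gives a constant velocity to a segment away from the stop.

*Theorem 9.* Consider the infinite beam with data (3.14)–(3.15).

1. If $\alpha>1/2$, all solutions coincide on some interval $[0,T]$, during which the stabilizer stays on the wall.
2. If $-1/2<\alpha<1/2$, the problem branches. This holds for every $\xi_1$ when $r=1$, and for almost every $(\xi_1,\dots,\xi_r)$ when $r\ge2$.

All these solutions conserve energy.

*Proof:*

Conservation of energy is Theorem 3.

By changing $a_0$, we may assume that each $a_l$ with $l\ge1$ is supported close to $\xi_l$. Then $a_0(0)=0$. By (3.14), the contribution of $u_0$ and $a_0$ to the free gap is $-\mathcal K(c_*\bar F)+s(t)$, where $s$ is smooth and $s(0)=s'(0)=0$. We can write

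$$s=\mathcal K\varphi_s,\qquad \varphi_s(t)=\frac2\pi\int_0^t\frac{s''(\sigma)}{\sqrt{t-\sigma}}\,d\sigma=O(\sqrt t).$$

By (3.1), the $l$th singular term contributes a function $q_l$ with $q_l(0)=0$ and

$$q_l'(t)=\operatorname{Re}\frac{e^{-i\pi/4}}{\sqrt{4\pi t}}\int a_l(x)(x-\xi_l)_+^\alpha e^{ix^2/4t}\,dx .$$

Use $|x^2-\xi_l^2|$ as the integration variable, and put $\nu_l=\xi_l^2/4$. The endpoint expansion for Fourier integrals [14, Section 2.8] gives complex constants $A_l\ne0$ and $A_l'$ such that

$$q_l'(t)=\operatorname{Re}\big[(A_lt^{\alpha+1/2}+A_l't^{\alpha+3/2})e^{i\nu_l/t}\big]+O(t^{\alpha+5/2}). \tag{3.16}$$

Differentiating the integral first gives, in the same way, $q_l''=O(t^{\alpha-3/2})$.

**Part 1.** Use the bound on $q_l''$ for increments shorter than $t^2$, and the bound on $q_l'$ for longer increments. This shows that $q_l'$ is Hölder continuous with exponent $\min(1,\alpha/2+1/4)>1/2$. It vanishes at zero, so its half derivative is continuous and also vanishes at zero. Consequently $q=-\mathcal K\varphi$, with $\varphi$ continuous and $\varphi(0)=c_*\bar F>0$.

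Choose $T$ so that $\varphi>0$ on $[0,T]$ and no solution reaches the upper wall by time $T$. This is possible by Theorem 3 and Remark 2. For any solution, $w=\mathcal K(z-\varphi)\ge0$ on $[0,T]$, where $z=c_*F_{l1}$.

Suppose $w$ is positive somewhere, and let $t_0$ be the left endpoint of a maximal interval of positivity. Then $w(t_0)=0$, and $z=0$ on this interval. By Theorem 4(1), $w(t_0+x)/\sqrt x$ is nonincreasing. By Remark 2, it tends to zero as $x\downarrow0$. This contradicts positivity. Hence $w=0$ and $z=\varphi$ on $[0,T]$, which determines $u$.

**Part 2.** Integrating (3.16) by (3.2) gives (3.13) with $a=\alpha+5/2$ and

$$Q(\theta)=\sum_{l=1}^r\frac{|A_l|}{\nu_l}\big[1-\cos(\nu_l\theta-\vartheta_l)\big],\qquad \varphi=c_*\bar F-\varphi_s+ct^{\alpha+1}.$$

Thus $b=0$ and $\mu=1/2-\alpha\in(0,1)$.

If $r=1$, then $Q$ has type 0. If $r\ge2$, Theorem 1 applies to $\beta=(\nu_2/\nu_1,\dots,\nu_r/\nu_1)$ for almost every choice of positions. The points $\theta=(\vartheta_1+2\pi N)/\nu_1$ then give Definition 2(1) with $d=r-1$. If $Q(\theta),Q(\theta')\le\rho^2$, then $\nu_1(\theta-\theta')=2\pi N+O(\rho)$ with $\|N\beta\|\le C\rho$, which gives Definition 2(2). Case 2 of Theorem 6 completes the proof. □

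## 4. CONCLUSIONS

The complementarity conditions that determine the equilibrium of an Euler–Bernoulli beam do not determine its motion. A step force or a hammer blow is enough to produce a continuum of solutions, distinguished by an infinite sequence of choices between impact and no impact. Each is a limit of motions with increasingly stiff walls and vanishing initial disturbances. On the infinite beam they all conserve energy, so an energy criterion cannot select among them.

Three questions remain open here. For finite beams we have proved the energy inequality, but not equality. The threshold case $\alpha=1/2$ of Theorem 9 is not covered. Finally, our results start from existing contact, and do not decide whether a smooth beam that strikes a stop at nonzero speed has a unique continuation.
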